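# Tight Worst-Case Bounds for Cyclic Iterative Classification with Label-Count Features

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the iterative classification algorithm (ICA) in the form that Dick and Scheffer use to detect DDoS attackers. It relabels $m$ clients with a logistic-regression model whose only label-dependent features are the class counts. We assume that clients are updated one at a time in a fixed cyclic order, and take the worst case over client scores and initial labels. Where the classical energy argument applies, it bounds the number of label changes by $O(m^2)$. We determine the exact exponents. If the attacker count has negative weight and excludes the client's own label, the worst case is $\Theta(m^{3/2})$ changes. If it has positive weight, the worst case is $\Theta(m^{4/3})$. In the first case, the worst-case range of the count after $n$ passes is $\Theta(m/\sqrt n)$, for $n$ up to a constant fraction of $m$. If the weight is negative and the client's own label is counted, the largest range that can persist forever is $\Theta(\sqrt m)$.

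## 1 Introduction

Clients that take part in a distributed denial-of-service attack act together, which suggests labeling them together. Dick and Scheffer [4] compare several ways of doing so under a real-time constraint. One of the simplest is ICA [8], which they equip with two label-dependent features: the numbers of clients currently labeled as attackers and as legitimate. On their data, ICA incurs almost the same cost as their learned decoder (0.946 against 0.945) in about a third of the execution time.

They prove a convergence theorem for training the learned decoder. For ICA, they report that the results stop improving after five passes over the clients. We ask what guarantee can take the place of this observation.

With count features, ICA is a threshold network on a complete graph. The energy method [5] bounds the number of label changes by a constant times the number of edges, provided that no client inhibits itself. This gives $O(m^2)$, and we know of no smaller bound in the literature. The method ignores the order of updates, and for some orders its bound is attained.

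We show that a fixed cyclic order lowers the exponent, by an amount that depends on the sign of the weight $\beta$ of the attacker count. We also construct instances that attain the new bounds. Table 1 summarizes the results.

**Table 1** Worst-case behavior of ICA in a fixed cyclic order; $c>0$ is an absolute constant.

| Weight | Own label counted | Label changes | Range of the count after $n\ge1$ passes |
|---|---|---|---|
| $\beta<0$ | no | $\Theta(m^{3/2})$ | $\Theta(m/\sqrt n)$ for $n\le cm$; zero for $n\ge 4m+4$ |
| $\beta<0$ | yes | infinite | $O(m/\sqrt n+\sqrt m)$; $\Theta(\sqrt m)$ for $n\ge m$ |
| $\beta>0$ | either | $\Theta(m^{4/3})$ | $\Theta(m)$ for $n\le m/2$ |

The first row gives a guarantee for interrupted decoding. After $O(1/\varepsilon^2)$ passes, the fraction of flagged clients stays within a range of $\varepsilon$, however many clients there are. The dependence on $\varepsilon$ cannot be improved.

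Section 2 defines the problem. Section 3 analyzes how long an oscillation of the count can survive, and Section 4 derives the upper bounds. Section 5 constructs the matching instances. We discuss related work in Section 6 and conclude in Section 7.

## 2 Problem Setting, Motivating Examples

Each of $m$ clients has label 1 (attacker, or *on*) or label 0 (*off*). Step $t=1,2,\dots$ updates the client $j\equiv t \pmod m$, and a *pass* consists of $m$ steps. Let $N_t$ be the number of clients that are on after step $t$. A step is *up* if it increases this count and *down* if it decreases it.

The classifier sees a count $c_t$. The *exclusive* count is $N_{t-1}$ minus the current label of the updated client. The *inclusive* count is $N_{t-1}$. The former corresponds to the description of ICA by neighboring labels in [4, Section 5.2], and the latter to the feature list in [4, Section 7.4.2]. We treat both. Either way, $c_t$ differs from each of $N_{t-1}$ and $N_t$ by at most one.

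The two class counts have a constant sum. Logistic regression therefore assigns label 1 to client $j$ exactly when $s_j+\beta c_t>0$, where the score $s_j$ does not depend on the labels. The case $\beta=0$ is trivial. Otherwise there are integer thresholds $\theta_j$ such that the new label is

$$
\mathbf 1[c_t<\theta_j]\quad\text{if }\beta<0,\qquad\qquad \mathbf 1[c_t\ge\theta_j]\quad\text{if }\beta>0. \tag{1}
$$

An *instance* consists of arbitrary thresholds and initial labels. Two real-valued client features suffice to produce any instance, one for the classifier that initializes ICA and one for the scores $s_j$. We study the total number of label changes and the range

$$
\omega_n=\max_{t,t'\ge nm}|N_t-N_{t'}|.
$$

Two examples show that both the order and the sign matter. In each, all clients start off.

First, let $\beta<0$, use exclusive counts, and set $\theta_j=j$. Suppose that the passes *alternate* between increasing and decreasing order. The first pass turns all clients on. The second turns clients $m-1,\dots,1$ off, the third turns clients $2,\dots,m-1$ on, and so forth. This makes $m(m+1)/2$ changes, so any subquadratic bound has to use the update order. From here on, the order is always cyclic.

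Second, let $\beta>0$ and $\theta_j=m-j$. Each of the first $m$ passes turns on one client. Hence $\omega_n=m-n$ for $n\le m$, which gives the last entry of Table 1.

## 3 Oscillations of the Label Count

We trace each oscillation of the count back to the first few passes. We then show that a long-lived oscillation must originally have extended over many clients.

### 3.1 Hills and Their Ancestors

Let $m'=m$ for exclusive counts and $m'=m+1$ for inclusive counts. In both cases, $c_t-c_{t-m}=N_{t-1}-N_{t-m'}$ for $t>m$. If step $t>m$ changes a label, Equation 1 therefore implies

$$
\beta\,(N_t-N_{t-1})(N_{t-1}-N_{t-m'})>0. \tag{2}
$$

We will mark selected times as *high* or *low*. For a high time $t$, let $e(t)$ be the last up step at or before $t$ if $\beta<0$, and the first down step after $t$ if $\beta>0$. For a low time, exchange up and down. When $e(t)$ exists and exceeds $m$, the *predecessor* $\varphi(t)=e(t)-m'$ receives the same mark as $t$.

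For a high time, Equation 2 and the definition of $e(t)$ give

$$
N_{\varphi(t)}\ge N_t,\qquad N_s\ge N_t-1\ \text{ for all $s$ between $t$ and $\varphi(t)+m$}. \tag{3}
$$

Here "between" includes the endpoints. The first inequality is strict if $\beta>0$. The mirrored statements hold for low times. Among times with the same mark, $\varphi$ is nondecreasing.

A pair $t<t'$ with opposite marks is a *slope* if the count is strictly larger at the high time and the following condition holds:

- for $\beta<0$, we have $t'-t<m'$;
- for $\beta>0$, the step $e(t')$ exists and $e(t')-t<m'$.

**Lemma 1 (Predecessors of slopes)** *If $(t,t')$ is a slope and $t\ge2m$, then $(\varphi(t),\varphi(t'))$ is a slope and $t-2m\le\varphi(t)<\varphi(t')<t$.*

*Proof* By symmetry, let $t$ be low.

For $\beta<0$, we have $t<e(t')\le t'$, and so $t-m'<\varphi(t')<t$. Since $N_{\varphi(t')}>N_t$, there is a down step in $(\varphi(t'),t]$. Thus $\varphi(t')<e(t)\le t<e(t')$. It follows that $0<e(t')-e(t)<m'$ and $e(t)\ge t-m'+2>m$. These inequalities and Equation 3 give the claims.

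For $\beta>0$, we have $t<e(t)\le t'<e(t')<t+m'$, which gives the stated order of times. Again there is a down step in $(\varphi(t'),t]$. Hence $e(\varphi(t'))\le t<\varphi(t)+m'$, and the new pair is a slope. ∎

A *hill* is a triple $v<p<v'$, marked low, high, low, in which both consecutive pairs are slopes. Its *height* is $N_p-\max(N_v,N_{v'})$. Its *width* is $v'-v$, which is at most $2m$.

If $v\ge2m$, applying $\varphi$ to all three times gives the *parent* hill. The parent is at least as high, and strictly higher if $\beta>0$. Taking parents repeatedly ends at a *root* that starts before time $2m$ and thus lies in $[0,4m]$. The number of parents taken is the *depth* $L$. By Lemma 1,

$$
L>\frac{v}{2m}-1. \tag{4}
$$

Two hills are *non-overlapping* if one ends no later than the other starts. Their parents are then non-overlapping as well, because $\varphi$ is nondecreasing on low times.

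### 3.2 The Width of an Ancestor

The next lemma is the main estimate. Plot the count against the position in the update order, with one curve for each generation of a hill. A rising side and a falling side can meet only once. We show that a long-lived hill requires many such meetings.

**Lemma 2 (Width of ancestors)** *Suppose that a hill of height $h$ has an $L$-th ancestor of width $w$, where $L\ge1$. Then*

$$
h=O\big(w/\sqrt L+\sqrt w\big).
$$

*If $\beta<0$ and counts are exclusive, then also $L\le w$.*

*Proof* Let $(v,p,v')$ be the hill, and put $\ell_0=\max(N_v,N_{v'})$. Number the generations $n=0,\dots,L$, starting with the ancestor. In generation $n$, give time $x+nm$ the *position* $x$, and write $M_n(x)=N_{x+nm}$. Let $I_n$ and $J_n$ be the closed intervals of positions covered by the first and second slope. They share one point. There $M_n\ge\ell_0+h$, and at their outer ends $M_n\le\ell_0$.

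Call an integer $\ell$ *interior* if $\ell_0+2\le\ell\le\ell_0+h-2$. By Equation 3, $M_n$ takes no interior value between an endpoint of generation $n$ and the corresponding endpoint of generation $n-1$. Therefore, whenever $M_n(x)$ is interior,

$$
x\in I_n\Rightarrow x\in I_{n-1},\qquad x\in J_n\Rightarrow x\in J_{n-1}. \tag{5}
$$

*Step 1: cumulative sums.* Extend the thresholds periodically to all integer indices. Let $Z(t)=\#\{1\le s\le t:\theta_s\le c_s\}$. Define $G_\ell$ by $G_\ell(0)=0$ and $G_\ell(x)-G_\ell(x-1)=\mathbf 1[\theta_x\le\ell]$.

For $\beta<0$, we have $Z(t)-Z(t-m)=m-N_t$, and we set

$$
S_n(x,\ell)=Z(x+nm)-nm-G_\ell(x).
$$

These integer-valued functions have three properties.

- **(P1)** $S_n(x,\ell)=S_{n-1}(x,\ell)-M_n(x)$.
- **(P2)** From one position to the next, $S_n(\cdot,\ell)$ changes by at most one. It does not decrease if $M_n>\ell$ at either position, and it does not increase if $M_n<\ell$ at either position.
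- **(P3)** For $\ell<\ell'$, the function $X=S_n(\cdot,\ell)-S_n(\cdot,\ell')$ is independent of $n$ and has increments 0 or 1.

Property (P2) holds because the increment at step $t$ is $\mathbf 1[\theta_t\le c_t]-\mathbf 1[\theta_t\le\ell]$.

For $\beta>0$, we have $Z(t)-Z(t-m)=N_t$, and we reflect the positions. Set $S_n(x,\ell)=G_\ell(-x)-Z(-x+nm)$, replace $M_n(x)$ by $M_n(-x)$, and replace $(I_n,J_n)$ by $(-J_n,-I_n)$. Properties (P1)–(P3) and Equation 5 hold again, so the following argument covers both signs.

*Step 2: a decreasing quantity.* For interior $\ell$, define

$$
a_n(\ell)=\min_{x\in I_n}S_n(x,\ell),\qquad b_n(\ell)=\max_{x\in J_n}S_n(x,\ell),\qquad Q_n(\ell)=b_n(\ell)-a_n(\ell).
$$

By (P2), a minimizer can be moved left while $M_n>\ell$ and right while $M_n<\ell$. Some minimizer thus has $M_n=\ell$; let $A_n(\ell)$ be the leftmost one. Likewise, let $B_n(\ell)$ be the rightmost maximizer with $M_n=\ell$.

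The function $A_n$ is nondecreasing. Indeed, if $\ell<\ell'$ and $A_n(\ell')<A_n(\ell)$, then (P3) shows that $A_n(\ell')$ also minimizes $S_n(\cdot,\ell)$. Moving left from it contradicts the choice of $A_n(\ell)$. By the same argument, $B_n$ is nonincreasing.

Equation 5 and (P1) show that the following quantities are nonnegative:

$$
\begin{aligned}
d_n(\ell)&=S_{n-1}(A_n(\ell),\ell)-a_{n-1}(\ell)=a_n(\ell)-a_{n-1}(\ell)+\ell,\\
d'_n(\ell)&=b_{n-1}(\ell)-S_{n-1}(B_n(\ell),\ell)=b_{n-1}(\ell)-b_n(\ell)-\ell.
\end{aligned}
$$

We have $Q_n\ge0$ because $I_n$ and $J_n$ share a point, and $Q_0\le w$ by (P2). Consequently,

$$
Q_n=Q_{n-1}-d_n-d'_n,\qquad 0\le Q_n\le w. \tag{6}
$$

*Step 3: meetings within one band.* Let $g=\lceil2w/L\rceil$. Fix a *band*, that is, two interior values $\ell$ and $\ell'=\ell+g$, and let $X$ be as in (P3). Put

$$
\lambda_n=a_n(\ell)-a_n(\ell'),\qquad\mu_n=b_n(\ell)-b_n(\ell').
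$$

Evaluate each extremum at the extremizer for the other value. Together with $A_n(\ell')\le B_n(\ell')$, this gives

$$
\lambda_n\le X(A_n(\ell'))\le X(B_n(\ell'))\le\mu_n\le X(B_n(\ell)). \tag{7}
$$

By Equation 5, $S_{n-1}(A_n(\ell),\ell')\ge a_{n-1}(\ell')$ and $S_{n-1}(B_n(\ell'),\ell)\le b_{n-1}(\ell)$. Hence

$$
X(A_n(\ell))\le\lambda_{n-1}+d_n(\ell),\qquad X(B_n(\ell'))\le\mu_{n-1}+d'_n(\ell'). \tag{8}
$$

The definitions also give

$$
\lambda_n=\lambda_{n-1}+g+d_n(\ell)-d_n(\ell'),\qquad \mu_n-\lambda_n=Q_n(\ell)-Q_n(\ell'). \tag{9}
$$

For an integer $k\in(\mu_0,\lambda_L]$, let $n=n(k)$ be the first index with $\lambda_n\ge k$. Let $n'=n'(k)$ be the last index in $\{1,\dots,n\}$ with $\mu_{n'-1}<k$. Then $k\le\mu_{n'}$, and

$$
\lambda_i<k\le\mu_i\qquad\text{for }n'\le i<n. \tag{10}
$$

Call $k$ *good* if $k>\lambda_{n-1}+d_n(\ell)$ and $k>\mu_{n'-1}+d'_{n'}(\ell')$. At most $\sum_{i=1}^L(d_i(\ell)+d'_i(\ell'))$ integers fail this test. By Equations 6 and 9, the number of good integers is at least

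$$
Lg-(\mu_0-\lambda_0)-\sum_{i=1}^L\big(d_i(\ell')+d'_i(\ell')\big)\ \ge\ Lg-Q_0(\ell)\ \ge\ Lg/2.
$$

By Equation 9, at most $g$ of them have the same $n(k)$. For good $k$, let $x$ be the first position with $X(x)\ge k$. Equations 7 and 8 imply

$$
A_n(\ell)<x\le A_n(\ell'),\qquad B_{n'}(\ell')<x\le B_{n'}(\ell). \tag{11}
$$

*Step 4: counting over all bands.* Take $q=\max\{0,\lfloor(h-4)/g\rfloor\}$ consecutive bands. A pair $(n,n')$ can satisfy Equation 11 in only one of them. For a higher band, monotonicity of $A_n$ would force a larger $x$, while monotonicity of $B_{n'}$ would force a smaller $x$. Each pair thus accounts for at most $g$ good integers over all bands.

For an integer $s\ge1$, at most $Lsg$ good integers therefore have $n-n'<s$. By Equations 9 and 10, the sum of $n-n'$ over all bands and all good integers is at most $Lw$, since the differences of $Q_i$ telescope. At most $Lw/s$ good integers therefore have $n-n'\ge s$. It follows that

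$$
qLg/2\le Lsg+Lw/s.
$$

With $s=\lceil\sqrt{w/g}\rceil$, we obtain $h\le4\sqrt{wg}+3g+4$. Since $1\le g\le2w$, this is $O(\sqrt{wg})$, which proves the first claim.

*Step 5: negative weight and exclusive counts.* Define $a_n$, $b_n$, and $Q_n$ as above, but at the value $\ell_0$. Both $N_{t-1}$ and $N_t$ now belong to $\{c_t,c_t+1\}$. Hence $S_n(\cdot,\ell_0)$ increases only between two positions with $M_n>\ell_0$, and decreases only between two positions with $M_n\le\ell_0$. We can therefore choose a minimizer $x\in I_n$ with $M_n(x)=\ell_0$ and a maximizer $x'\in J_n$ with $M_n(x')=\ell_0+1$.

In this case $\varphi(t)+m=e(t)\le t$, and the second part of Equation 3 holds without the loss of one. Thus $x\in I_{n-1}$ and $x'\in J_{n-1}$. By (P1), $a_n\ge a_{n-1}-\ell_0$ and $b_n\le b_{n-1}-\ell_0-1$. We conclude that $0\le Q_L\le Q_0-L\le w-L$. ∎

## 4 Upper Bounds

We now count hills by height and depth.

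**Theorem 1 (Number of label changes)** *For $\beta<0$ with exclusive counts, cyclic ICA makes $O(m^{3/2})$ label changes. For $\beta>0$ with either count, it makes $O(m^{4/3})$ label changes.*

*Proof* At all times, the numbers of up and down steps differ by at most $m$, so we count down steps. Discard those that reach a value of the count for the first time, and those that are followed by no up step. This discards at most $2m$ steps.

For each remaining down step $v'$, let $v$ be the last earlier time with $N_v=N_{v'}$. Let $p$ maximize the count on $[v,v']$. We check that $(v,p,v')$ is a hill.

- For $\beta<0$, either $v'\le m$, or Equation 2 gives $N_{v'-m'}\le N_{v'}$. In both cases $v'-v\le m'$.
- For $\beta>0$, put $e=e(v')$. The minimum of the count on $[v,e]$ is $N_{e-1}$. Either $e\le m$, or Equation 2 gives $N_{e-m'}<N_{e-1}$. In both cases $e-v\le m'$. Moreover, $e(p)\le v'<e$.

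Each of these hills spans a maximal excursion of the count above some value. Two such excursions are non-overlapping or nested, and nested ones have different heights. Hills of equal height $h$ and equal depth $L$ therefore have non-overlapping roots in $[0,4m]$. If all these roots have width at least $w$, there are at most $4m/w$ such hills.

At depth zero, the width is at least $2h$. These hills contribute $O(m\log m)$ in total.

Let $\beta<0$ with exclusive counts, and let $L\ge1$. Lemma 2 gives $w\ge L$ and $w=\Omega(\min\{h\sqrt L,h^2\})$. Together, these yield $w=\Omega(\max\{L,h\sqrt L\})$. Since $w\le2m$, only $L\le2m$ and $h=O(m/\sqrt L)$ occur. Summing over $h$ and then over $L$ bounds the number of hills by

$$
O\Big(\sum_{L\le2m}\frac m{\sqrt L}\log\Big(2+\frac mL\Big)\Big)=O(m^{3/2}).
$$

Here we use $\sum_{L\le K}L^{-1/2}\log(2+K/L)=O(\sqrt K)$.

Let $\beta>0$ and $L\ge1$. The $\lfloor L/2\rfloor$-th ancestor has height at least $h+\lfloor L/2\rfloor$ and has $\lceil L/2\rceil$ further ancestors. Applying Lemma 2 to it gives $w=\Omega((h+L)\sqrt L)$. Only $L=O(m^{2/3})$ and $h=O(m/\sqrt L)$ occur, and the number of hills is

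$$
O\Big(\sum_{L=O(m^{2/3})}\frac m{\sqrt L}\log\Big(2+\frac m{L^{3/2}}\Big)\Big)=O(m^{4/3}).\qquad∎
$$

The same lemma bounds the movement that remains when decoding is interrupted.

**Theorem 2 (Range after $n$ passes)** *Let $\beta<0$ and $n\ge1$. With either count, cyclic ICA satisfies $\omega_n=O(m/\sqrt n+\sqrt m)$. With exclusive counts, $\omega_n=O(m/\sqrt n)$, and no label changes after pass $4m+4$.*

*Proof* We may assume $n\ge6$ and $h=\omega_n>0$. Choose $nm\le t<t'$ with $|N_t-N_{t'}|=h$, where $t'$ is the first such time after $t$. Mark the time with the larger count as high and the other as low.

We have $e(t')=t'$. By Equation 3, the count at $t'-m'$ is at least as extreme as the count at $t'$. The choice of $t'$ implies $t'-m'<t$, so $(t,t')$ is a slope. By Lemma 1, all consecutive pairs of

$$
\varphi(t)<\varphi(t')<t<t'
$$

are slopes. Three of these times form a hill of height at least $h$ that starts no earlier than $(n-2)m$. Its depth exceeds $(n-4)/2$ by Equation 4. Lemma 2 with $w\le2m$ gives the first claim.

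With exclusive counts, the depth is at most $2m$. Thus $\omega_n>0$ requires $n<4m+4$, and in that range $\sqrt m=O(m/\sqrt n)$. ∎

## 5 Matching Lower Bounds

We prescribe a sequence of label changes and then find thresholds under which ICA follows it. Unused clients are given thresholds that keep them off, so each construction extends to all sufficiently large $m$.

### 5.1 Common Layout

Let $\Lambda$ be a large even number. A *block* is a group of consecutive clients with a common threshold. We arrange the blocks in $2\Lambda$ *columns*, which each pass visits in order. Visits are numbered by the integers, and visit $x$ concerns column $x\bmod2\Lambda$.

Set $R=2\Lambda+2$ if $\beta<0$ and $R=2\Lambda-2$ if $\beta>0$. Visit $rR$ is *peak* $r$, and visit $rR-R/2$ is *valley* $r$. Let $j(x)$ be the distance from $x$ to the nearest peak. Column $x$ contains one block in each *row* $i\in\{1,\dots,R/2-1\}$ with $i\equiv x\pmod2$.

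At visit $x$, the *basic schedule* switches the block in row $j(x)$, if that row exists. It switches the block on when approaching a peak and off when leaving a peak.

The rows $i<R/4$ are *upper* rows. Successive visits to a column shift by two relative to the peaks. An upper block in row $i$ is therefore switched near some peak $u$, visited with $j(x)\le i-2$ near peaks $u+1,\dots,u+i-1$, and switched back near peak $u+i$. We call these visits the *episode* $(u,u+i)$. The episodes of one block differ by multiples of $(\Lambda,\Lambda)$. All its other visits have $j(x)\ge i+2$.

For $\beta<0$, an episode begins with a switch to off when leaving peak $u$. For $\beta>0$, it begins with a switch to on when approaching peak $u$.

We number the remaining, *lower* rows by their distance from the valleys. Their episodes are defined in the same way, with valleys in place of peaks and with on and off exchanged.

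Given an unbounded sequence $0=\tau_1\le\tau_2\le\cdots$, we *cancel* both switches of every upper or lower episode $(u,u+i)$ with $u\ge\tau_i$. For $r\ge0$, write $k(r)=\max\{k:\tau_k\le r\}$. ICA starts just after visit 0, with the labels that the schedule prescribes at that moment.

### 5.2 Negative Weight

**Theorem 3 (Lower bounds for negative weight)** *Let $\beta<0$. With exclusive counts, there are instances on which cyclic ICA makes $\Omega(m^{3/2})$ label changes. For an absolute constant $c>0$ and each $1\le n\le cm$, there are also instances with exclusive counts and $\omega_n=\Omega(m/\sqrt n)$. With inclusive counts, there are instances with $\omega_n=\Omega(\sqrt m)$ for all $n$.*

*Proof* Consider exclusive counts first. Give each block $\kappa$ clients, for $\kappa\Lambda^2$ clients in total. Set $\tau_i=i(i-1)/2$, so that $\tau_{i+1}=\tau_i+i$. We follow the schedule while $k(r)\le\Lambda/4$.

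The approach to peak or valley $r$ switches the rows $i\ge k(r)$ of that half. The departure switches the rows $i>k(r)$. The count after visit $x$ is therefore $N^*-\kappa y(x)$ for a constant $N^*$. Here $y(x)=\max\{j(x),k(r)\}$ near peak $r$, and $y(x)=\min\{j(x),\Lambda+1-k(r)\}$ near valley $r$.

Give the row at distance $i$ from the peaks the threshold $\theta=N^*-\kappa i$. A prescribed label 1 agrees with Equation 1 exactly when the count after the update is at most $\theta$. A prescribed label 0 agrees exactly when that count is at least $\theta$. There are three cases for an upper block in row $i$.

- The block is switched. The count then moves to $\theta$ in $\kappa$ unit steps, from below for a switch to on and from above for a switch to off.
- The block stays off. The visit then lies inside an uncanceled episode, near a peak $r<\tau_{i+1}$. Hence $j(x)\le i-2$ and $k(r)\le i$, so $y(x-1),y(x)\le i$.
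- The block stays on. Either $j(x)\ge i+2$, or the visit belongs to a canceled episode and $k(r)\ge i$. Hence $y(x-1),y(x)\ge i$.

In each case, the prescribed labels agree with Equation 1. Lower blocks are symmetric, so ICA follows the schedule.

There are $\Theta(\Lambda^2)$ indices $r$ with $k(r)\le\Lambda/4$, and consecutive peaks and valleys differ in count by at least $\kappa\Lambda/2$. Taking $\kappa=1$ and $\Lambda=\Theta(\sqrt m)$ gives $\Omega(m^{3/2})$ changes.

For the second claim, choose $\Lambda=\Theta(\sqrt n)$ with $k(n+1)\le\Lambda/4$. Let $\kappa=\lfloor m/\Lambda^2\rfloor$, which is positive for $n\le cm$ if $c$ is small enough. Peak $n$ and valley $n+1$ occur after pass $n$. Thus $\omega_n\ge\kappa\Lambda/2=\Omega(m/\sqrt n)$.

For inclusive counts, take $\kappa=1$, cancel nothing, and number all rows from the peaks. For a suitable $N^*$, switching row $i$ moves the count between $N^*-i-1$ and $N^*-i$. The threshold $N^*-i$ produces both switches. During visit $x$, the count lies in $\{N^*-j(x)-1,N^*-j(x)\}$. Rows $i\le j(x)-2$ therefore stay on, and rows $i\ge j(x)+2$ stay off, as prescribed. The count oscillates forever with range $\Lambda=\Theta(\sqrt m)$. ∎

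### 5.3 Positive Weight

For $\beta>0$, Equation 3 requires each peak of the count to be strictly below its predecessor. We adjust the block sizes so that most peaks lose only a constant amount.

**Theorem 4 (Lower bound for positive weight)** *For $\beta>0$ and either count, there are instances on which cyclic ICA makes $\Omega(m^{4/3})$ label changes.*

*Proof* Set $\tau_i=\lfloor(i-1)^2/4\rfloor$. Then $\tau_{i+2}=\tau_i+i$ and $\tau_{i+1}-\tau_i=\lfloor i/2\rfloor$. We follow the schedule while $k(r)\le\Lambda/8$. The approach to peak or valley $r$ switches the rows $i\ge k(r)+1$ of that half. The departure switches the rows $i\ge k(r)-1$.

For now, treat each block as a single client with an integer *size*. The count is the total size of the blocks that are on.

*Step 1: sizes.* Let $\kappa=K\Lambda$ for a large integer constant $K$. Blocks in upper or lower row $i$ have base size $\kappa-i$. For each $u\ge0$ with $k=k(u)\le\Lambda/8$, put $\varepsilon_u=u-\tau_k+1$. Apply the following corrections to the upper blocks to which these four episodes belong:

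$$
\begin{array}{c|cccc}
\text{episode}&(u,u+k+1)&(u,u+k)&(u+1,u+k+1)&(u+1,u+k)\\ \hline
\text{correction}&-\varepsilon_u&+\varepsilon_u&+\varepsilon_u&-\varepsilon_u
\end{array}
$$

Do the same for the lower blocks, with $\varepsilon_u+1$ in place of $\varepsilon_u$. Each value of $k(u)$ occurs for at most $\Lambda/16$ consecutive indices. Each block thus receives $O(1)$ corrections and has size $\kappa+O(\Lambda)$. This is positive for large $K$. The constants in the $O(\Lambda)$ terms do not depend on $K$.

The four corrections cancel in pairs, both among episodes with the same beginning and among episodes with the same end. Of the four displayed episodes, only the first is uncanceled. Their translates by negative multiples of $(\Lambda,\Lambda)$ are all uncanceled, and their translates by positive multiples are all canceled.

Let $W_i$ be the sum of the base sizes $\kappa-j$ over the upper rows $j\ge i$. With $k=k(r)$, the total sizes of the upper blocks switched when approaching and leaving peak $r$ are therefore

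$$
U_r=W_{k+1}-\varepsilon_r,\qquad D_r=W_{k-1}-(\varepsilon_r-1).
$$

For the second formula, note that $r=u+k(u)+1$ has a solution exactly when $r>\tau_k$. The solution has $k(u)=k-2$ and $\varepsilon_u=\varepsilon_r-1$. When $r=\tau_k$, we have $\varepsilon_r-1=0$. The corresponding totals for valley $r$ are $U_r-1$ and $D_r-\mathbf 1[r>\tau_k]$.

*Step 2: counts.* Let $z_r^+$ and $z_r^-$ be the counts at the boundary between the two halves, on the rise to peak $r$ and on the fall from it. Step 1 gives $z_r^--z_{r-1}^-=\mathbf 1[r=\tau_{k(r)}]$ and $z_r^+-z_r^-=D_r-U_r$. For a constant $N^*$, it follows that

$$
z_r^-=N^*+k(r),\qquad z_r^+=N^*+2\kappa+2-k(r). \tag{12}
$$

We will use three consequences:

- The peak counts $P_r=z_r^++U_r$ are strictly decreasing.
- We have $z_{r+\Lambda}^+<z_r^+$.
- The sequence $z_r^-$ is nondecreasing.

For the first, $P_r$ drops by one while $k(r)$ is constant, and by $\kappa-O(\Lambda)$ when $k(r)$ increases. The mirrored statements also hold. The valley counts $z_r^+-D_r+\mathbf 1[r>\tau_{k(r)}]$ are strictly increasing, $z^-_{r+\Lambda}>z^-_r$, and $z_r^+$ is nonincreasing.

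Now number all rows from the peaks. Let $y_1=N^*+W_1$, and let $y_j-y_{j+1}$ be the base size of row $j$. Along a rise or fall, corrections cancel in pairs of adjacent rows. A sum from the middle to any given row splits at most two such pairs. By Equation 12, every count is thus $y_j+O(\Lambda)$ for some $j$, which we call its *rank*. Fix $K$ so large that a smaller rank implies a strictly larger count.

Switching row $j$ on takes the rank from $j-1$ to $j-2$. Switching it off takes the rank from $j$ to $j+1$. Between a rise and the following fall, the count rests at $P_r$, which has rank $k(r)-1$. These rules take the same form when rows and ranks are numbered from the valleys. It therefore suffices to treat upper blocks in the remaining analysis.

*Step 3: order within columns.* For $u\ge0$ with $k(u)\le\Lambda/8$, call the block of episode $(u,u+k(u)+1)$ *special of type A*. Call the block of $(u,u+k(u))$ *special of type B*. Do this in both halves, and place the special blocks first in each column.

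Suppose that special episodes $(u,u+i)$ and $(u',u'+i')$ of the same half lie in one column, with $i'\in\{i,i+2\}$. Then $|k(u)-k(u')|\le3$, so $|u-u'|\le\Lambda/4$. Equality of the columns means $2u+i\equiv2u'+i'\pmod{2\Lambda}$, and hence $2u+i=2u'+i'$. If $i'=i$, the episodes coincide. Otherwise $u'=u-1$, which gives the contradiction $i'\le k(u')+1\le i+1$.

No block therefore has both types. Moreover, a special block in row $i$ precedes the blocks in rows $i\pm2$ of its column.

*Step 4: existence of thresholds.* Fix an upper block in row $i$. Call a visit an *on-visit* or an *off-visit* according to the label that the block has afterwards. We show that the count on reaching the block is larger at every on-visit than at every off-visit. Step 2 gives the following cases.

1. Outside its episodes, the block stays off and sees rank at least $i$. Rank $i$ requires that row $i+2$ was switched on earlier in the same column visit. A special block thus sees rank at least $i+1$.
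2. In an uncanceled episode, the block sees rank $i-1$ when it is switched on and rank $i$ when it is switched off.
3. Between these two switches, it stays on. It sees either a peak count $P_n$ or rank at most $i-1$. In the latter case, rank $i-1$ requires that row $i-2$ was switched off earlier in the same column visit, which is impossible for a special block.
4. In a canceled episode $(u,u+i)$, it stays off and sees a count of at most $P_u$.

In case 3, let the episode be $(u,u+i)$. The count $P_n$ has rank at least $i$ only if $\tau_{i+1}\le n<u+i$. This forces $\tau_{i-1}\le u<\tau_i$, so the block has type A. In case 4, $P_u$ has rank below $i$ only if $k(u)=i$, so the block has type B. Apart from these two situations, on-visits have rank at most $i-1$ and off-visits have rank at least $i$, as required.

Consider the first situation, and put $v=u+i$. Then $k(v)=i+1$. The block is the first one switched when leaving peak $v$, and it sees $P_v$, which has rank $i$. Every on-visit sees a larger count, because it has smaller rank or sees an earlier peak count. All later visits see at most $P_v$. An earlier off-visit either has rank at least $i+1$ or ends an episode at peak $v-a\Lambda$, with $a\ge1$. On that fall, the same blocks lie between this block and the middle. The count seen is therefore

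$$
P_v+z^-_{v-a\Lambda}-z_v^-\le P_v.
$$

Consider the second situation. The block is the first one omitted when approaching peak $u$, and it sees $P_u$, which has rank $i-1$. Earlier off-visits have rank at least $i$, and later visits see at most $P_u$. An on-visit has rank at most $i-2$, or sees an earlier peak count, or begins an episode at peak $u-a\Lambda$, with $a\ge1$. In the last case, it sees

$$
P_u+z^+_{u-a\Lambda}-z_u^+>P_u.
$$

The on-visits and off-visits are thus separated for every block.

*Step 5: individual clients.* Replace each block of size $s$ by $2s$ consecutive clients, which doubles all counts. Give these clients an odd threshold $\theta$ that separates the doubled counts of their on-visits and off-visits.

At an on-visit, the count on reaching the block is at least $\theta+1$. The first client sees at least $\theta$ under either counting convention and receives label 1. The count does not decrease, so all clients of the block receive label 1. At an off-visit, the count is at most $\theta-1$, and all clients receive label 0 by the same induction. Hence ICA follows the schedule.

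The instance has $O(\Lambda^2)$ blocks of size $\Theta(\Lambda)$, so we may take $\Lambda=\Theta(m^{1/3})$. There are $\Theta(\Lambda^2)$ rises, and each switches $\Theta(\Lambda)$ blocks. This gives $\Omega(\Lambda^4)=\Omega(m^{4/3})$ label changes. ∎

## 6 Discussion and Related Work

*Iterative classification* is due to Neville and Jensen [8]. The combination of a fully connected set of clients, count features, and a deadline is taken from Dick and Scheffer [4]. Our instances do not contradict their observation that five passes suffice on their traffic. They show that such a bound has to rest on properties of the data, because the algorithm can need a number of passes that is linear in $m$.

*Threshold networks* are usually analyzed with energy functions [5]. Adam, Dahleh, and Ozdaglar [2] obtain a quadratic convergence bound for parallel coordination dynamics on arbitrary graphs. Qiu et al. [9] obtain bounds for anti-coordination that are linear in the number of edges; they also distinguish whether a node takes its own state into account. Ackermann and Röglin [1] prove quadratic bounds for certain player-specific congestion games. Theorem 1 concerns a narrower setting than the results for general graphs. In that setting it improves the edge bound by a factor of $m^{1/2}$ or $m^{2/3}$, and Theorems 3 and 4 rule out any further asymptotic improvement.

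*Well-mixed populations* with individual thresholds go back to Granovetter [6]. Equation 1 describes coordinating agents for $\beta>0$ and anti-coordinating agents for $\beta<0$. Ramazi and Cao [10, 11] study the limit behavior of such populations under asynchronous updates. Aghaeeyan and Ramazi [3] show that, under random activation, fluctuations of the population proportions vanish as the population grows. Our theorems give tight finite-population bounds for round-robin activation when all agents are of one of the two kinds.

Two ideas in the proofs have precedents elsewhere. Tracing alternating extrema backwards resembles the sign-change arguments for monotone cyclic feedback systems [7]. Double counting with curves that meet only once is a standard device of incidence geometry. Lemma 2 combines the two to bound the lifetime of an oscillation.

Our results concern the trajectory of ICA and do not bound its classification cost. They also leave open the behavior under a fresh random order in each pass.

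## 7 Conclusion

We have determined the worst-case number of label changes of ICA with label-count features and a fixed cyclic order. There are three main findings. (a) With negative weight and exclusive counts, the worst case is $\Theta(m^{3/2})$ changes, and the worst-case range of the count after $1\le n\le cm$ passes is $\Theta(m/\sqrt n)$. (b) With positive weight, the worst case is $\Theta(m^{4/3})$ changes under either counting convention. (c) With negative weight and inclusive counts, ICA can oscillate forever, and the largest persistent range is $\Theta(\sqrt m)$. Leaving the client's own label out of the count removes this oscillation and guarantees a fixed point within $4m+4$ passes.
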